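# TANGENTS TO CONVEX FUNCTIONS, WEAK\* EXPOSED POINTS AND SLICEWISE SUPREMA

Claude

*Autonomous unpublished manuscript*

A continuous convex function on a Banach space is the supremum of its subtangents in a strong sense, which Simons called *slicewise*. We ask whether it can be recovered in the same sense from convex combinations of its *tangents*, that is, from its points of Gâteaux differentiability alone. For a weakly compactly generated space, we show that this is always possible exactly when every element of the bidual is the weak\* limit of a sequence from the space. For a separable space, the condition is that the space contain no copy of $\ell^1$. In these two classes, the same conditions decide whether every weak\*-compact convex subset of the dual is the *norm*-closed convex hull of its weak\* exposed points. The main step, valid throughout Stegall's class, is that the sup-limsup theorem for boundaries remains true for the weak\* exposed points, although these need not form a boundary. In a separable space without $\ell^1$, any Haar null set of points of tangency may also be discarded.

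## 1. INTRODUCTION

Throughout, $E$ is a real Banach space, $E_1^*$ is the closed unit ball of its dual $E^*$, and $f:E\to\mathbb R$ is continuous and convex. We write $(x,x^*)\in\partial f$, or $x^*\in\partial f(x)$, when $x^*\in E^*$ and the affine function
$$\sigma f(x,x^*)(y):=f(x)+\langle y-x,x^*\rangle$$
lies below $f$. This function is then called a *subtangent* to $f$.

In [17], Simons introduced the *slicewise* supremum of a family of functions. Roughly, each bounded convex set at a positive distance from the epigraph of the supremum must be cut off by a single member of the family. He noted that [1, Lemma 4.10] gives
$$f=\sup\{\sigma f(z,z^*):(z,z^*)\in\partial f\}\quad\text{slicewise},\tag{0.1}$$
and he obtained similar formulae for the regularisations of $f$ by restricting the slopes $z^*$.

Here we restrict the points of contact $z$. Let $G(f)$ be the set of points $x$ at which $f$ has a Gâteaux derivative $f'(x)$, or equivalently at which $\partial f(x)$ is a singleton. For such $x$, we call $\sigma f(x,f'(x))$ the *tangent* at $x$. Single tangents cannot replace the subtangents in (0.1): neither tangent to the absolute value on $\mathbb R$ cuts off $[-1,1]\times\{-1/2\}$. So, for $D\subset G(f)$, let $\mathcal T(f,D)$ be the set of convex combinations of tangents at points of $D$. Our question is whether
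$$f=\sup\mathcal T(f,G(f))\quad\text{slicewise}.\tag{0.2}$$
Two examples show what is involved.

EXAMPLE 1. Let $E:=c_0$ and $f(x):=\sup_n x_n$. The tangents are the coordinate functionals and $0$. The coordinate functionals already have pointwise supremum $f$. However, each of their convex combinations takes the value $-1$ on the unit ball, so none cuts off $\{(x,-1/2):\|x\|\leqslant1\}$. The tangent $0$ is therefore indispensable. It occurs only on the nowhere dense set of sequences all of whose terms are negative.

EXAMPLE 2. Let $E:=c_0(\Gamma)$, with $\Gamma$ uncountable, and $f(x):=\sup_\gamma x_\gamma$. Every $x$ now has a zero coordinate, so the coordinate functionals are the only tangents. Thus (0.2) fails, although the formula is true pointwise.

The difference between the two spaces lies in the following condition:
$$\text{every element of }E^{**}\text{ is the weak* limit of a sequence from }E.\tag{0.3}$$
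We shall prove that a weakly compactly generated space satisfies (0.2) for all $f$ if and only if it satisfies (0.3). Each implication holds in a larger class of spaces, described in Section 4.

## 2. TANGENTS AND SLICEWISE SUPREMA

We recall the definition from [17]. A function $b:E\to\mathbb R\cup\{-\infty\}$ is *boxed above* if it is bounded above and the set where it is finite is bounded. Two subsets of $E\times\mathbb R$ are *separated* if their distance is positive. Given functions $s_\omega\leqslant g$, we write $g=\sup_\omega s_\omega$ *slicewise* if the following holds: whenever $b$ is proper, concave and boxed above, and its hypograph is separated from the epigraph of $g$, that hypograph is separated from the epigraph of some $s_\omega$.

The symbol $\overline{\operatorname{co}}$ always denotes the *norm*-closed convex hull, and $K$ always denotes a nonempty weak\*-compact convex subset of $E^*$. Put $U_K(x):=\max\langle x,K\rangle$. A point of $K$ is *weak\* exposed* if it is the only point of $K$ at which some $x\in E$ attains its maximum. We write $\exp K$ for the set of these points. Since $\partial U_K(x)$ is the set of maximisers of $x$ on $K$, the tangents to $U_K$ are exactly the elements of $\exp K$.

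We say that $D\subset G(f)$ *generates* $\partial f$ if,
$$\text{for all }z\in E\text{ and }\delta>0,\qquad \partial f(z)\subset\overline{\operatorname{co}}\{f'(x):x\in D,\ \|x-z\|<\delta\}.$$
In the next lemma, $f^*$ is the conjugate of $f$, and $(f\underset{e}{+}U_K)(x):=\inf_y\big(f(y)+U_K(x-y)\big)$ is the regularisation studied in [17].

**Lemma 3.** (a) *If $D$ generates $\partial f$ then $f=\sup\mathcal T(f,D)$ slicewise.*

(b) *If $D$ generates $\partial f$ and $\operatorname{dom}(f^*)\cap\operatorname{int}(K)\neq\emptyset$ then*
$$f\underset{e}{+}U_K=\sup\{a\in\mathcal T(f,D):\text{the slope of }a\text{ is in }\operatorname{int}(K)\}\quad\textit{slicewise}.\tag{3.1}$$

(c) *If $D\subset G(U_K)$ and $U_K=\sup\mathcal T(U_K,D)$ slicewise then $K=\overline{\operatorname{co}}\,U_K'(D)$.*

PROOF: We identify the continuous affine functions with the Banach space $E^*\times\mathbb R$. Let $b$ be proper, concave and boxed above. A continuous affine function $a$ is Lipschitz, so its epigraph is separated from the hypograph of $b$ if and only if
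$$\inf\nolimits_E\,[a-b]>0\tag{3.2}$$
(see the proof of [17, Lemma 3]). Since $b$ is finite only on a bounded set, (3.2) is an open condition on $a$.

(a) Let $(z,z^*)\in\partial f$, and let $L$ be a Lipschitz constant for $f$ near $z$. For small $\delta$, each tangent at a point within $\delta$ of $z$ has a value at $z$ within $2L\delta$ of $f(z)$. By hypothesis, some convex combination of such tangents, taken at points of $D$, has slope within $\delta$ of $z^*$. Hence every subtangent is in the closure of $\mathcal T(f,D)$. Now use (0.1) and the openness of (3.2).

(b) If $a\leqslant f$ is affine with slope in $K$, then $a(x)\leqslant f(y)+U_K(x-y)$ for all $x,y$, and so $a\leqslant f\underset{e}{+}U_K$. By [17, Theorem 12(c)], $f\underset{e}{+}U_K$ is the slicewise supremum of the subtangents to $f$ with slope in $\operatorname{int}(K)$. As $\operatorname{int}(K)$ is open, these are limits of members of the family in (3.1), and we conclude as in (a).

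(c) Let $x^*\in K$ and $\varepsilon>0$. As in [17, Theorem 17], put $b:=x^*-\varepsilon$ on the unit ball and $b:=-\infty$ elsewhere. Since $x^*\leqslant U_K$, the hypograph of $b$ is separated from the epigraph of $U_K$. So some $a$ in the convex hull of $U_K'(D)$ satisfies $a\geqslant b$, that is, $\|x^*-a\|\leqslant\varepsilon$. ∎

## 3. AMPLE SETS

We say that $D\subset G(f)$ is *ample* for $f$ if, whenever $(z,z^*)\in\partial f$, $\{v_n\}$ is a bounded sequence in $E$ and $\varepsilon>0$, there exists $x\in D$ such that
$$\|x-z\|<\varepsilon\quad\text{and}\quad\limsup_n\langle v_n,f'(x)\rangle>\limsup_n\langle v_n,z^*\rangle-\varepsilon.$$
The following consequences are obtained by separation arguments familiar from the theory of boundaries (see [4] and [8]).

**Lemma 4.** (a) *If $E$ satisfies (0.3) and $D$ is ample for $f$ then $D$ generates $\partial f$.*

(b) *Let $D$ be ample for $U_K$. If $U_K'(D)$ is covered by weak\*-compact convex sets $C_1,C_2,\dots$, then $K\subset\overline{\operatorname{co}}\bigcup_nC_n$. If $U_K'(D)$ is norm-separable then $K=\overline{\operatorname{co}}\,U_K'(D)$.*

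PROOF: (a) Otherwise there exist $(z,z^*)\in\partial f$, $x^{**}\in E^{**}$ and $\varepsilon>0$ such that
$$x\in D\text{ and }\|x-z\|<\varepsilon\quad\Longrightarrow\quad\langle f'(x),x^{**}\rangle\leqslant\langle z^*,x^{**}\rangle-\varepsilon.$$
A sequence in $E$ converging weak\* to $x^{**}$ is bounded, and it contradicts the ampleness of $D$.

(b) Replacing $C_n$ by the convex hull of $C_1\cup\dots\cup C_n$, and omitting empty sets, we may assume that the $C_n$ are nonempty and increasing. Suppose that $z^*\in K$ has distance greater than $\varepsilon>0$ from every $C_n$. Separating $z^*$ from $C_n+\varepsilon E_1^*$, we find $v_n\in E$ such that
$$\|v_n\|=1\quad\text{and}\quad\max\langle v_n,C_n\rangle\leqslant\langle v_n,z^*\rangle-\varepsilon.$$
Then $\limsup_n\langle v_n,x^*\rangle\leqslant\limsup_n\langle v_n,z^*\rangle-\varepsilon$ for all $x^*\in U_K'(D)$. Since $(0,z^*)\in\partial U_K$, this contradicts ampleness.

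For the last assertion, take $C_n:=x_n^*+\eta E_1^*$, where $\{x_n^*\}$ is dense in $U_K'(D)$, and let $\eta\to0+$. ∎

## 4. EXPOSED POINTS AND BOUNDARIES

By Lemma 3(c), formula (0.2) for $U_K$ implies that
$$K=\overline{\operatorname{co}}(\exp K).\tag{4.1}$$
The classical results in this direction use either a weaker closure or a larger set of points. If every continuous convex function on $E$ is densely Gâteaux differentiable, then $K$ is the *weak\**-closed convex hull of $\exp K$ [14, Theorem 6.2]. The reconstructions of a subdifferential from nearby values given by Borwein and Yao [3] also use weak\* closures. Haydon [11] proved that every $K$ is the norm-closed convex hull of its *extreme* points if and only if $E$ contains no isomorphic copy of $\ell^1$.

The results closest to ours concern *boundaries*, that is, sets $B\subset K$ on which every $x\in E$ attains the value $U_K(x)$. Simons's sup-limsup theorem [16] states that, for every bounded sequence $\{v_n\}$ in $E$,
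$$\sup_{x^*\in B}\limsup_n\langle v_n,x^*\rangle=\sup_{x^*\in K}\limsup_n\langle v_n,x^*\rangle.\tag{4.2}$$
By work of Rodé [15] and Godefroy [8], $K=\overline{\operatorname{co}}\,B$ if $B$ is norm-separable, or if $E$ is separable and does not contain $\ell^1$. Fonf and Lindenstrauss [7] proved that boundaries have the covering property of Lemma 4(b), which they called (I)-generation. For nonseparable spaces see [4], and also [9], where norm generation by boundaries is related to (0.3) under Martin's axiom.

Now $\exp K$ is the intersection of all the boundaries of $K$. It need not itself be a boundary, as the convex hull of two disjoint discs in the plane shows. Fonf [6] showed that it can nevertheless be large: if $E$ is separable, infinite-dimensional and does not contain $c_0$, then $\exp E_1^*$ is uncountable. We prove in Theorem 7 that (4.2) holds with $B=\exp K$ for a wide class of spaces. In that class, this strengthens each of the results of [7], [8], [15] and [16] just quoted.

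An *usco* is an upper semicontinuous set-valued map with nonempty compact values. Every usco into a Hausdorff space contains a minimal one. The space $E$ is in *Stegall's class* if every minimal usco from a Baire space into $(E^*,w^*)$ is single-valued on a residual set. This class contains all weakly compactly generated spaces (hence all separable spaces), all Asplund spaces and all spaces with an equivalent Gâteaux smooth norm; see [5]. Some such hypothesis is needed, since $\exp E_1^*$ is empty when $E=\ell^1(\Gamma)$ and $\Gamma$ is uncountable.

For the converse we use a second class. We call $E$ a *Plichko space* if there is a set $A\subset E$ with dense linear span such that
$$S:=\{x^*\in E^*:\langle a,x^*\rangle\ne0\text{ for only countably many }a\in A\}\tag{4.3}$$
is norming, that is, the weak\* closure of $S\cap E_1^*$ contains a ball centred at $0$. Every weakly compactly generated space is a Plichko space; see [10].

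Theorem 8 gives the characterisation announced in the introduction. In Section 6, we ask which points of tangency can be discarded when $E$ is separable.

## 5. RESULTS

We shall use the standard fact that $\partial f$ is a locally bounded usco from $E$ into $(E^*,w^*)$ (see [14]).

Example 1 shows that the points we need may lie in a nowhere dense subset of $E$. We therefore apply Baire category in a different space. Given a bounded sequence $v=\{v_n\}$ in $E$, put $W_N:=\overline{\operatorname{co}}\{v_n:n\geqslant N\}$. Let $P(v)$ be the set of all $(x,c)\in E\times\mathbb R$ such that,
$$\text{for every }N\geqslant1,\text{ there exists }w\in W_N\text{ with }\min\langle w,\partial f(x)\rangle>c.$$
For fixed $w$, the last inequality defines an open subset of $E\times\mathbb R$, by upper semicontinuity. Hence $P(v)$ is a $G_\delta$ set. Since $\sup\langle W_N,x^*\rangle=\sup_{n\geqslant N}\langle v_n,x^*\rangle$,
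$$(x,c)\in P(v)\text{ and }x^*\in\partial f(x)\quad\Longrightarrow\quad\limsup_n\langle v_n,x^*\rangle\geqslant c.\tag{4.4}$$

Our first lemma supplies points of $P(v)$. Its proof adapts the successive minimisation of [16].

**Lemma 5.** *Let $v$ be a bounded sequence in $E$, $(z,z^*)\in\partial f$, $c<\limsup_n\langle v_n,z^*\rangle$ and $\varepsilon>0$. Then there exists $x\in E$ such that $\|x-z\|<\varepsilon$ and $(x,c)\in P(v)$.*

PROOF: Passing to a subsequence can only shrink the sets $W_N$. So we may assume that, for some $\eta>0$, $\langle w,z^*\rangle\geqslant c+\eta$ for all $w\in W_1$. Let $M>\sup_n\|v_n\|$ and, for $j\geqslant0$, let $t_j:=2^{-j}\varepsilon/M$.

Put $y_0:=z$. For $j\geqslant1$, choose $u_j\in W_j$ such that
$$f(y_{j-1}+t_{j-1}u_j)\leqslant\inf_{u\in W_j}f(y_{j-1}+t_{j-1}u)+2^{-j}\eta t_{j-1},\tag{5.1}$$
and put $y_j:=y_{j-1}+t_ju_j$. The infimum is finite because $f\geqslant\sigma f(z,z^*)$ and $W_j$ is bounded. Let $x:=\lim_jy_j$. Then, for all $j\geqslant0$,
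$$x=y_j+t_jw_j,\quad\text{where}\quad w_j:=\sum_{i>j}2^{j-i}u_i\in W_{j+1}.\tag{5.2}$$
In particular, $\|x-z\|<\varepsilon$.

By (5.2), the infimum in (5.1) is at most $f(x)$. Since $y_j$ is the midpoint of $y_{j-1}$ and $y_{j-1}+t_{j-1}u_j$, convexity gives
$$2f(y_j)\leqslant f(y_{j-1})+f(x)+2^{-j}\eta t_{j-1}.$$
With $d_j:=\big(f(x)-f(y_j)\big)/t_j$, this says that $d_j\geqslant d_{j-1}-2^{-j}\eta$. Also $d_0\geqslant\langle w_0,z^*\rangle\geqslant c+\eta$. Thus $d_j>c$ for all $j$.

Finally, if $x^*\in\partial f(x)$ then $f(y_j)\geqslant f(x)-t_j\langle w_j,x^*\rangle$, so that $\langle w_j,x^*\rangle\geqslant d_j>c$. Hence $(x,c)\in P(v)$. ∎

The next lemma is the essential step. It shows that we can push the subdifferential into any weak\*-open half-space that it meets, without leaving $P(v)$.

**Lemma 6.** *Let $(x,c)\in P(v)$, $h\in E$, $\alpha<\max\langle h,\partial f(x)\rangle$ and $\varepsilon>0$. Then there exists $y\in E$ such that*
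$$\|y-x\|<\varepsilon,\qquad(y,c-2\varepsilon)\in P(v)\qquad\textit{and}\qquad\min\langle h,\partial f(y)\rangle>\alpha.$$

PROOF: Let $m:=\max\langle h,\partial f(x)\rangle$, and let this maximum be attained at $x^*$. Let $M>\sup_n\|v_n\|$, and let $L$ be a bound for $\partial f$ near $x$. Fix
$$s>\frac{ML+|c|+\varepsilon}{m-\alpha}.$$
By upper semicontinuity, there exists $\delta\in(0,\varepsilon)$ such that
$$\|y-x\|<\delta\text{ and }y^*\in\partial f(y)\quad\Longrightarrow\quad\|y^*\|\leqslant L\text{ and }\langle h,y^*\rangle<m+\varepsilon/s.\tag{6.1}$$
From (4.4), $\limsup_n\langle v_n+sh,x^*\rangle\geqslant c+sm$. We apply Lemma 5 at $(x,x^*)$ to the sequence $\{v_n+sh\}$, whose tails have closed convex hulls $W_N+sh$. This gives $y$ with $\|y-x\|<\delta$ and, for each $N$, an element $w_N\in W_N$ such that,
$$\text{for all }y^*\in\partial f(y),\qquad\langle w_N,y^*\rangle+s\langle h,y^*\rangle>c+sm-\varepsilon.\tag{6.2}$$
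Estimating the second term on the left by (6.1), we obtain $\langle w_N,y^*\rangle>c-2\varepsilon$. Thus $(y,c-2\varepsilon)\in P(v)$. Estimating instead the first term by $ML$, we obtain
$$\langle h,y^*\rangle>m-\frac{ML+|c|+\varepsilon}{s}>\alpha.\qquad∎$$

**Theorem 7. (Tangent form)** *Let $E$ be in Stegall's class and $f:E\to\mathbb R$ be continuous and convex. Then $G(f)$ is ample for $f$.*

PROOF: Let $(z,z^*)\in\partial f$, $v$ be a bounded sequence in $E$ and $\varepsilon>0$. Put
$$Q:=\Big\{(x,c)\in P(v):\|x-z\|<\varepsilon,\ c>\limsup_n\langle v_n,z^*\rangle-\varepsilon\Big\}.$$
By Lemma 5, $Q$ is nonempty. It is relatively open in $P(v)$, hence a $G_\delta$ subset of $E\times\mathbb R$, hence a Baire space. Let $\Psi$ be a minimal usco on $Q$ contained in the usco $(x,c)\mapsto\partial f(x)$. Since $E$ is in Stegall's class, there exist $(x,c)\in Q$ and $x^*\in E^*$ such that $\Psi(x,c)=\{x^*\}$.

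We claim that $\partial f(x)=\{x^*\}$. If not, there exist $h\in E$ and $\alpha\in\mathbb R$ such that
$$\langle h,x^*\rangle<\alpha<\max\langle h,\partial f(x)\rangle.$$
By the upper semicontinuity of $\Psi$, we have $\max\langle h,\Psi(y,d)\rangle<\alpha$ for all $(y,d)\in Q$ near $(x,c)$. On the other hand, Lemma 6 provides points $(y,d)\in P(v)$, arbitrarily near $(x,c)$ and therefore in $Q$, with $\min\langle h,\partial f(y)\rangle>\alpha$. This is impossible, since $\emptyset\ne\Psi(y,d)\subset\partial f(y)$.

Thus $x\in G(f)$ and, from (4.4),
$$\limsup_n\langle v_n,f'(x)\rangle\geqslant c>\limsup_n\langle v_n,z^*\rangle-\varepsilon.\qquad∎$$

**Theorem 7. (Exposed point form)** *Let $E$ be in Stegall's class and $K$ be a nonempty weak\*-compact convex subset of $E^*$. Then, for every bounded sequence $\{v_n\}$ in $E$,*
$$\sup_{x^*\in\exp K}\limsup_n\langle v_n,x^*\rangle=\sup_{x^*\in K}\limsup_n\langle v_n,x^*\rangle.$$
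*If $\exp K$ is covered by weak\*-compact convex sets $C_1,C_2,\dots$, then $K\subset\overline{\operatorname{co}}\bigcup_nC_n$. If $\exp K$ is norm-separable then $K=\overline{\operatorname{co}}(\exp K)$.*

PROOF: Apply the tangent form with $f:=U_K$ and $z:=0$, noting that $\partial U_K(0)=K$. Then use Lemma 4(b). ∎

**Theorem 8.** *Consider the following conditions on $E$.*

(a) *Every element of $E^{**}$ is the weak\* limit of a sequence from $E$.*

(b) *For every continuous convex $f:E\to\mathbb R$, $G(f)$ generates $\partial f$.*

(c) *Every continuous convex $f:E\to\mathbb R$ is the slicewise supremum of the convex combinations of its tangents.*

(d) *Every nonempty weak\*-compact convex subset of $E^*$ is the norm-closed convex hull of its weak\* exposed points.*

(e) *The dual unit ball of every equivalent norm on $E$ is the norm-closed convex hull of its weak\* exposed points.*

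*In general, (b)$\Longrightarrow$(c)$\Longrightarrow$(d)$\Longleftrightarrow$(e). If $E$ is in Stegall's class then (a)$\Longrightarrow$(b). If $E$ is a Plichko space then (d)$\Longrightarrow$(a). In particular, the five conditions are equivalent when $E$ is weakly compactly generated.*

PROOF: Lemma 3 gives (b)$\Longrightarrow$(c)$\Longrightarrow$(d), and (d)$\Longrightarrow$(e) is trivial. In Stegall's class, (a)$\Longrightarrow$(b) follows from Theorem 7 and Lemma 4(a).

((e)$\Longrightarrow$(d)) The set $H:=E_1^*+K-K$ is the dual ball of the equivalent norm $\|x\|+U_K(x)+U_K(-x)$. If $x\in E$ has only one maximiser on $H$, then it has only one on each summand. Thus $\exp H\subset E_1^*+\exp K-K$. By (e), for all $x^{**}\in E^{**}$,
$$\sup\langle E_1^*+K-K,x^{**}\rangle\leqslant\sup\langle E_1^*+\exp K-K,x^{**}\rangle.$$
Cancelling the common summands gives $\sup\langle K,x^{**}\rangle\leqslant\sup\langle\exp K,x^{**}\rangle$, and (d) follows from the separation theorem.

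((d)$\Longrightarrow$(a)) Let $E$ be a Plichko space, with $A$ and $S$ as in (4.3). We call $\{a\in A:\langle a,x^*\rangle\neq0\}$ the *support* of $x^*$.

We first show that $S=E^*$. The subspace $S$ contains the weak\* closure of each of its countable subsets, and so is norm-closed. Let $K$ be the weak\* closure of $S\cap E_1^*$. For $x\in E$, any weak\* cluster point of a maximising sequence for $x$ in $S\cap E_1^*$ lies in $S$ and maximises $x$ on $K$. Hence $\exp K\subset S$, and (d) gives $K\subset S$. Since $K$ contains a ball, $S=E^*$.

Now let $x^{**}\in E^{**}$. By Zorn's lemma, there is a maximal set $F$ of norm-one functionals that have pairwise disjoint supports and satisfy $\langle x^*,x^{**}\rangle>0$. We claim that $F$ is countable.

If not, there exists $\delta>0$ such that $F_0:=\{x^*\in F:\langle x^*,x^{**}\rangle\geqslant\delta\}$ is uncountable. Each element of the linear span of $A$ is annihilated by all but finitely many members of $F_0$. By density,
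$$\text{for all }x\in E\text{ and }\varepsilon>0,\quad\{x^*\in F_0:|\langle x,x^*\rangle|\geqslant\varepsilon\}\text{ is finite}.\tag{8.1}$$
Thus $F_0\cup\{0\}$ is weak\*-compact. Let $K_0$ be its weak\*-closed convex hull. By Milman's theorem, $\exp K_0\subset F_0\cup\{0\}$. By (8.1), every $x\in E$ is annihilated by some member of $F_0$, so $0\notin\exp K_0$. It follows that $x^{**}\geqslant\delta$ on $\overline{\operatorname{co}}(\exp K_0)$. Since $0\in K_0$, this contradicts (d), and the claim is proved.

Let $Y$ be the closed linear span of the supports of the members of $F$. Then $Y$ is separable. By the maximality of $F$, $x^{**}$ vanishes on $Y^\perp$, and so defines an element of $Y^{**}$. Since weak\* exposed points are extreme, (d) and Haydon's theorem quoted in Section 4 show that $E$, and hence $Y$, does not contain $\ell^1$. Odell and Rosenthal [13] proved that a separable space satisfies (0.3) if and only if it does not contain $\ell^1$. Hence $x^{**}$ is the weak\* limit of a sequence from $Y$. ∎

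**Corollary 9.** *Let $E$ be separable. Then each of conditions (b)–(e) of Theorem 8 holds if and only if $E$ contains no isomorphic copy of $\ell^1$.*

PROOF: Separable spaces are weakly compactly generated, so we can combine Theorem 8 with the theorem of Odell and Rosenthal. ∎

We can now replace subtangents by combinations of tangents in Simons's formula for the regularisation, while keeping control of the slopes.

**Corollary 10.** *Let $E$ be in Stegall's class and satisfy (0.3), $f:E\to\mathbb R$ be continuous and convex, and $\operatorname{dom}(f^*)\cap\operatorname{int}(K)\ne\emptyset$. Then (3.1) holds with $D=G(f)$.*

PROOF: Combine Theorem 8 with Lemma 3(b). ∎

REMARK 11. The $\ell^2$-sum of uncountably many copies of $c_0$ is weakly compactly generated and satisfies (0.3). So the conditions of Theorem 8 can hold in a space that is neither separable nor reflexive. Example 2 shows that they can fail in a weakly compactly generated Asplund space. Thus the absence of $\ell^1$ is no longer sufficient once separability is dropped.

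We cannot replace "weak\* exposed" by "weak\* strongly exposed" in Corollary 9. When $E=c$, the coordinate functionals converge weak\*, but not in norm, to the limit functional. The limit functional and its negative are therefore not weak\* strongly exposed, and they lie outside the norm-closed convex hull of the other extreme points of $E_1^*$. So the word "strongly" should be omitted from the corresponding statement about $c$ in [17, Remark 18]. The amended statement is a special case of Corollary 9.

## 6. MORE ON THE POINTS OF TANGENCY

In this section, $E$ is separable. A subset of $E$ is *Haar null* if it is contained in a Borel set $B$ all of whose translates are null for some Borel probability measure $\mu$ on $E$. Countable unions of Haar null sets are Haar null, and $E\setminus G(f)$ is Haar null (see [2, Chapter 6]).

**Theorem 12.** *Let $E$ be separable, $f:E\to\mathbb R$ be continuous and convex, and $Z\subset E$ be Haar null. Then $G(f)\setminus Z$ is ample for $f$. If, in addition, $E$ does not contain $\ell^1$ then*
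$$f=\sup\mathcal T(f,G(f)\setminus Z)\quad\textit{slicewise}.$$

PROOF: Let $(z,z^*)\in\partial f$, $\sup_n\|v_n\|<M$ and $\varepsilon>0$. Decreasing $\varepsilon$, we may assume that $f$ has a Lipschitz constant $L>0$ on the open ball of radius $\varepsilon$ about $z$. Choose $r\in(0,\varepsilon/2)$ so small that $\rho:=\sqrt{2Lr}$ satisfies $\rho<\varepsilon/2$ and $M\rho<\varepsilon$.

Take $B$ and $\mu$ as above for the Haar null set $Z\cup(E\setminus G(f))$. By restricting $\mu$ to a ball of positive measure, normalising and translating, we may assume that $\mu$ is carried by $\{y:\|y\|\leqslant r\}$. Define
$$\Phi(x):=\int f(x+y)\,d\mu(y)\quad\text{if }\|x-z\|\leqslant\varepsilon/2,$$
and $\Phi(x):=\infty$ otherwise. Then $\Phi$ is proper, convex and lower semicontinuous, and $|\Phi-f|\leqslant Lr$ on its domain. Consequently,
$$\text{for all }x\in E,\quad\Phi(x)\geqslant\Phi(z)+\langle x-z,z^*\rangle-\rho^2.$$
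The Brøndsted–Rockafellar theorem [14, Theorem 3.17] now gives $(x,x^*)\in\partial\Phi$ with $\|x-z\|\leqslant\rho$ and $\|x^*-z^*\|\leqslant\rho$.

The point $x$ is interior to the domain of $\Phi$, and $x+y\in G(f)\setminus Z$ for $\mu$-almost all $y$. By dominated convergence,
$$\langle v_n,x^*\rangle\leqslant\lim_{t\to0+}\frac{\Phi(x+tv_n)-\Phi(x)}t=\int\langle v_n,f'(x+y)\rangle\,d\mu(y).$$
The integrands are bounded by $ML$, so Fatou's lemma gives
$$\int\limsup_n\langle v_n,f'(x+y)\rangle\,d\mu(y)\geqslant\limsup_n\langle v_n,x^*\rangle>\limsup_n\langle v_n,z^*\rangle-\varepsilon.$$
Hence the integrand on the left exceeds the right-hand side for some $y$ with $\|y\|\leqslant r$ and $x+y\in G(f)\setminus Z$. Since $\|x+y-z\|<\varepsilon$, this proves ampleness.

The last assertion follows from the theorem of Odell and Rosenthal and Lemmas 4(a) and 3(a). ∎

Question 2 of [17, Remark 18] concerns the norms that are the slicewise supremum of every convex set of functionals of which they are the pointwise supremum. Theorem 12 gives a sufficient condition, with no assumption about $\ell^1$.

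**Corollary 13.** *Let $E$ be separable, and suppose that its norm is Fréchet differentiable outside a Haar null set. Then $E^*$ is separable, and every convex set $\Omega\subset E^*$ with pointwise supremum $\|\ \|$ has slicewise supremum $\|\ \|$.*

PROOF: Let $U$ be the norm and $D$ its set of points of Fréchet differentiability. By Šmulian's lemma, if $x\in D$, $x_k^*\in E_1^*$ and $\langle x,x_k^*\rangle\to\|x\|$, then $x_k^*\to U'(x)$ in norm. It follows that $U'$ is norm-continuous on $D$, so that $U'(D)$ is separable. It also follows that $U'(D)$ lies in the norm closure of $\Omega$.

By Theorem 12 and Lemma 4(b), $E_1^*=\overline{\operatorname{co}}\,U'(D)$. Thus $E^*$ is separable and $\Omega$ is norm-dense in $E_1^*$. Since $E_1^*$ is the set of subtangents to $U$, the result follows from (0.1) and the openness of (3.2). ∎

Category behaves differently from measure. The following is a counterpart for tangents of the characterisation of reflexivity in [17, (18.3)].

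**Theorem 14.** *Let $E$ be separable. Then $E$ is reflexive if and only if $f=\sup\mathcal T(f,G(f)\setminus Z)$ slicewise for every continuous convex $f:E\to\mathbb R$ and every nowhere dense $Z\subset E$.*

PROOF: $(\Longrightarrow)$ By Mazur's theorem, $G(f)$ is residual, so $D:=G(f)\setminus Z$ is dense. Let $(z,z^*)\in\partial f$, $\delta>0$ and $h\in E$. Choose $t>0$ with $t\|h\|<\delta$, and $x_k\in D$ with $x_k\to z+th$. The sequence $\{f'(x_k)\}$ is bounded and $\langle x_k-z,f'(x_k)-z^*\rangle\geqslant0$, so that
$$\liminf_k\langle h,f'(x_k)\rangle\geqslant\langle h,z^*\rangle.$$
Since $E^{**}=E$, the separation theorem shows that $D$ generates $\partial f$. Now apply Lemma 3(a).

$(\Longleftarrow)$ Suppose that $E$ is not reflexive. Then $E_1^*$ is weak\* sequentially compact but not weakly sequentially compact. Hence there exist a weak\*-null sequence $\{x_n^*\}$ and $x^{**}\in E^{**}$ such that $\langle x_n^*,x^{**}\rangle\geqslant1$ for all $n$. Let $K$ be the weak\*-closed convex hull of $\{x_n^*:n\geqslant1\}\cup\{0\}$, and let $Z$ be the closed convex cone $\{x:U_K(x)=0\}$.

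If $Z$ contained a ball with centre $x$ and radius $r>0$, we would have $\langle x,x_n^*\rangle\leqslant-r\|x_n^*\|\leqslant-r/\|x^{**}\|$ for all $n$, which is impossible. So $Z$ is nowhere dense. By Milman's theorem, every derivative of $U_K$ at a point outside $Z$ is one of the $x_n^*$. The norm-closed convex hull of these does not contain $0\in K$. By Lemma 3(c), the formula fails for $U_K$ and $Z$. ∎

REMARK 15. By Theorem 12 and Lemma 4(b), the cone $Z$ just constructed is not Haar null. That every nonreflexive separable space contains a closed convex set with empty interior which is not Haar null was first proved by Matoušková and Stegall [12].

We leave two questions open.

QUESTION 1. Does Theorem 7 remain true if we assume only that every continuous convex function on $E$ is densely Gâteaux differentiable? This assumption is necessary, since ample sets are dense.

QUESTION 2. Does condition (d) of Theorem 8 imply (0.3) in every Banach space?
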